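\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Expansion to all orders of the mean Wasserstein distance between the empirical and true Gaussian distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n$ be $n$ times the squared $W_2$ distance between a standard normal sample of size $n$ and its law. Berthet and Fort proved that $\E T_n\sim\log\log n$. We prove that $\E e^{zT_n}\sim(2\log n)^z\sqrt{\Gamma(1-2z)}$ on the maximal half-plane $\Re z<1/2$, and we expand this transform to all orders. This gives complete expansions of $\E W_2^2$ and $\E W_2$, and the almost sure lower and upper limits $1$ and $3$ of $T_n/\log\log n$. We also find the exact equivalent of $\E W_2^2$ uniformly over all log-concave laws, and we correct the known statement for two correlated Gaussian samples.
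\end{abstract}

{\bf AMS} Subject Classification: 62G30 ; 62E20 ; 60F05 ; 60F15

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal variables, with density $\varphi$ and cumulative distribution function ($c.d.f.$) $\Phi$. Let $\F_n$ be the empirical $c.d.f.$ of $X_1,\dots,X_n$. This paper concerns
\[
T_n=nW_2^2(\F_n,\Phi)=n\int_0^1|\F_n^{-1}(u)-\Phi^{-1}(u)|^2du,
\]
and above all its expectation. For a $c.d.f.$ $F$ with density $f$ put $h_F=f\circ F^{-1}$. With $\gamma_0$ the Euler constant, set
\[
I_n(F)=\int_{1/n}^{1-1/n}\frac{u(1-u)}{h_F^2(u)}du,\qquad m_n=\log\log n+\log2+\gamma_0 .
\]
By \cite{BvZ} we have $I_n(\Phi)=m_n+o(1)$. After the work of \cite{dWV} and \cite{dBCMR} on tests of normality, Theorem 4.6 of \cite{dBGU} gave the convergence in distribution
\begin{equation}\label{weak}
T_n-m_n\to\sum_{j\geqslant1}\frac{\mathcal N_j^2-1}{j},
\end{equation}
where the $\mathcal N_j$ are independent and standard normal. This does not determine the moments. Bobkov and Ledoux \cite[Chapter 6]{BL} bounded $n\E W_2^2(\F_n,F)$ above and below by constant multiples of such a truncated integral when $F$ is log-concave. In particular $\E T_n$ has order $\log\log n$. Berthet and Fort \cite[Theorem 1]{BF} then found the constant:
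\begin{equation}\label{BF}
\E T_n=(1+o(1))\log\log n,\qquad \E\sqrt{T_n}=(1+o(1))\sqrt{\log\log n}.
\end{equation}
Caglioti and Pieroni \cite{CP} have since obtained the leading term $(\log n)^2/4$ for Gaussian samples in the plane. On the line we know of no result on the mean that is sharper than \eqref{BF}, which leaves open even the boundedness of $\E T_n-\log\log n$.

Our main result is an expansion to all orders of the Laplace transform of $T_n$, at every point where this transform is finite. It turns both statements of \eqref{BF} into complete expansions. The first one starts with
\begin{equation}\label{explicit}
\E T_n=\log\log n+\log2+\gamma_0+\frac{3+\log\pi-\log\log n}{2\log n}+O\left(\frac{(\log\log n)^2}{(\log n)^2}\right).
\end{equation}
The transform also determines the almost sure behaviour of $T_n$. In another direction, we extend the exact constant for $\E W_2^2$ from the normal law to every log-concave law.

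Finally we consider two standard normal samples with correlation $\rho$ and empirical $c.d.f.$'s $\F_n,\G_n$. It is stated in \cite{BF} that $nW_2^2(\F_n,\G_n)$ converges in distribution when $0<|\rho|<1$. We show that it grows like $2\log\log n$ instead, and that $\rho$ enters at the next order.

\section{The results}

The natural parameter of the expansions is $b_n=\Phi^{-1}(1-1/n)$, which satisfies
\begin{equation}\label{bn}
b_n^2=2\log n-\log\log n-\log(4\pi)+O(\log\log n/\log n).
\end{equation}
On $\{\Re z<1/2\}$, $\sqrt{\Gamma(1-2z)}$ denotes the holomorphic root equal to $1$ at $z=0$.

\begin{theorem}\label{main}
There are real polynomials $P_1,P_2,\dots$, with $P_j(0)=0$ and $\deg P_j\leqslant2j$, such that for every $J\geqslant1$, uniformly on compact subsets of $\{\Re z<1/2\}$,
\[
\E\, e^{zT_n}=b_n^{2z}\sqrt{\Gamma(1-2z)}\left(1+\sum_{j=1}^J\frac{P_j(z)}{b_n^{2j}}+O\left(\frac1{b_n^{2J+2}}\right)\right).
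\]
The first one is $P_1(z)=(3+2\log(2\pi))z-2z^2$. The half-plane is maximal, since $\E e^{T_n/2}=+\infty$ for all $n$.
\end{theorem}

\begin{corollary}\label{mean}
Define $\mu_j$ by $\sum_{j\geqslant0}\mu_jz^j/j!=e^{-\gamma_0z}\sqrt{\Gamma(1-2z)}$. For every $J\geqslant1$,
\begin{align*}
n\,\E\left(W_2^2(\F_n,\Phi)\right)&=\log(b_n^2)+\gamma_0+\sum_{j=1}^J\frac{P_j'(0)}{b_n^{2j}}+O\left(\frac1{(\log n)^{J+1}}\right),\\
\sqrt{\frac n{m_n}}\,\E\left(W_2(\F_n,\Phi)\right)&=\sum_{j=0}^J\binom{1/2}{j}\frac{\mu_j}{m_n^j}+O\left(\frac1{m_n^{J+1}}\right).
\end{align*}
In particular \eqref{explicit} holds, and the second expansion starts with $1-\frac{\pi^2}{24m_n^2}+\frac{\zeta(3)}{2m_n^3}$. Moreover $\Var T_n=\pi^2/3-4b_n^{-2}+O(b_n^{-4})$.
\end{corollary}

\begin{remark}
The function $e^{-\gamma_0z}\sqrt{\Gamma(1-2z)}=\prod_je^{-z/j}(1-2z/j)^{-1/2}$ is the Laplace transform of the limit in \eqref{weak}. Thus \eqref{weak} is the leading term of Theorem \ref{main} on the imaginary axis. Each $P_j$ is the limit of the explicit polynomials defined at \eqref{Pjk}.
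\end{remark}

\noindent Real values of $z$ up to $1/2$ give the almost sure counterpart of \eqref{BF}.

\begin{theorem}\label{as}
Almost surely,
\[
\liminf_{n\to+\infty}\frac{nW_2^2(\F_n,\Phi)}{\log\log n}=1,\qquad
\limsup_{n\to+\infty}\frac{nW_2^2(\F_n,\Phi)}{\log\log n}=3.
\]
\end{theorem}

\noindent Next, the two-sided bound of \cite{BL} for $W_2$ is in fact a uniform asymptotic equality.

\begin{theorem}\label{lc}
There is an absolute constant $C$ such that, for every $c.d.f.$ $F$ with a log-concave density and every $n\geqslant3$, the empirical $c.d.f.$ of an $i.i.d.$ sample from $F$ satisfies
\[
\left|\frac{n\,\E\left(W_2^2(\F_n,F)\right)}{I_n(F)}-1\right|\leqslant\frac C{\log n}.
\]
The rate is optimal: for the exponential law the left side is equivalent to $(1+\log(2\pi))/\log n$.
\end{theorem}

\begin{remark}
A cut-off of order $1/n$ in the divergent integral was proposed, as a heuristic for the two-sample cost, in \cite{CDS}.
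\end{remark}

\noindent The last result deals with two samples.

\begin{theorem}\label{two}
Let $(X_i,Y_i)$ be $i.i.d.$ Gaussian pairs with standard marginals and correlation $\rho\in(-1,1)$. Their marginal empirical $c.d.f.$'s satisfy
\[
n\,\E\left(W_2^2(\F_n,\G_n)\right)=2m_n+2\log(1-\rho)+o(1)
\]
and, in distribution,
\[
nW_2^2(\F_n,\G_n)-2m_n-2\log(1-\rho)\to2\sum_{j\geqslant1}\frac{1-\rho^j}{j}(\mathcal N_j^2-1).
\]
\end{theorem}

\begin{remark}
This contradicts the two-sample theorem of \cite{BF} (Theorem 5 of the arXiv version). The proof given there bounds $\PP(X_1\leqslant\Phi^{-1}(u)<Y_1)$ by $o(1-u)$ as $u\to1$. That probability is equivalent to $1-u$, because $\PP(X_1>x\mid Y_1>x)\to0$ as $x\to+\infty$ when $\rho<1$. The one-sample result \eqref{BF} is not affected.
\end{remark}

\section{Proofs}

\subsection{Preliminaries}

We write $b=b_n$ and $h=h_\Phi$, and $\|\cdot\|_r$ is the norm of $L^r(\PP)$. An event depending on $n$ is \emph{negligible} if its probability is $O(b^{-r})$ for every $r$.

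If $F$ has a log-concave density then $h_F$ is positive and concave on $(0,1)$, see \cite{BL}. Hence $u/h_F(u)$ is nondecreasing and $(1-u)/h_F(u)$ is nonincreasing. It follows that $|h_F(u)/h_F(v)-1|\leqslant|v-u|/(v(1-v))$. Since $(F^{-1})'=1/h_F$, integration gives
\begin{equation}\label{lin}
\left|h_F(u)\left(F^{-1}(v)-F^{-1}(u)\right)-(v-u)\right|\leqslant|v-u|\,|\ell(v)-\ell(u)|,\qquad \ell(u)=\log\frac u{1-u}.
\end{equation}
Concavity also gives $h(u)\geqslant2h(1/2)\min(u,1-u)$.

The variable $\sqrt{T_n}$ is a $1$-Lipschitz function of $(X_1,\dots,X_n)$. By Gaussian concentration, $\PP(\sqrt{T_n}>\sqrt{\E T_n}+x)\leqslant e^{-x^2/2}$ for $x>0$. As $\E T_n=O(\log b)$ by \eqref{BF}, we have the crude bound
\begin{equation}\label{crude}
\E e^{tT_n}=O(b^{C_t}),\qquad t<1/2 .
\end{equation}

Let $S_i$ be the partial sums of independent standard exponential variables, and put $\delta(t)=\log(S_{\lceil t\rceil}/t)$ for $t>0$. The cumulants of $\log S_i$ are the derivatives of $\log\Gamma$ at $i$. Hence, for every $r\geqslant1$,
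\begin{equation}\label{gam}
\|\delta(t)\|_r\leqslant C_rt^{-1/2}\quad(t\geqslant1),\qquad\|\delta(t)\|_r\leqslant C_r(1+|\log t|)\quad(t<1).
\end{equation}

\begin{lemma}\label{expo}
For a sample of size $k$ from the standard exponential law $F$,
\[
k\,\E W_2^2(\F_k,F)=2\log(k!\,e^kk^{-k})=\log(2\pi k)+o(1).
\]
Moreover $\E\int_0^k\delta^2(t)dt=1+\log(2\pi k)+o(1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{expo}.} The $i$-th largest observation has mean $\sum_{j=i}^k1/j$, and $\int_0^j\log(k/t)dt=j(1+\log(k/j))$. Expanding the square, we get
\[
k\,\E W_2^2(\F_k,F)=4k-2\sum_{j=1}^k(1+\log(k/j)),
\]
which is the first claim.

The ratios $S_i/S_{k+1}$, $i\leqslant k$, are uniform order statistics independent of $S_{k+1}$. So $\delta(t)=\log(S_{k+1}/k)+\delta_0(t)$, where $\delta_0$ is independent of $S_{k+1}$, $\E\int_0^k\delta_0=0$ and $\E\int_0^k\delta_0^2=k\,\E W_2^2(\F_k,F)$. Since $k\,\E\log^2(S_{k+1}/k)\to1$, the second claim follows. $\square$

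\begin{lemma}\label{quant}
Let $g(y)=\Phi^{-1}(1-e^y/n)$, so that $g(0)=b$. There are real polynomials $p_j$, independent of $n$, with $p_j(0)=0$, $\deg p_j\leqslant j$ and $p_1(y)=-y$, such that for every $J\geqslant1$, uniformly in $y\leqslant b^2/4$,
\[
g'(y)=\sum_{j=1}^Jp_j'(y)b^{1-2j}+O\left((1+|y|)^Jb^{-2J-1}\right),\qquad|g'(y)|\leqslant2/b.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{quant}.} The Mills ratio $M(x)=(1-\Phi(x))/\varphi(x)=\int_0^\infty e^{-xs-s^2/2}ds$ is decreasing and at most $1/x$ for $x>0$. By the integral formula, its expansion $x^{-1}-x^{-3}+\cdots$ at $+\infty$ can be differentiated termwise.

We have $g^{(r)}=M_r(g)$, where $M_1=-M$ and $M_{r+1}=-MM_r'$. By induction, $x^{2r-1}M_r(x)$ has an asymptotic expansion in nonnegative powers of $x^{-2}$. Monotonicity of $M$ gives $1-\Phi(b/2)\geqslant e^{3b^2/8}/n$, so $g(y)\geqslant b/2$ for $y\leqslant b^2/4$. This proves the bound on $g'$. By Taylor's formula,
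\[
g'(y)=\sum_{r=1}^JM_r(b)\frac{y^{r-1}}{(r-1)!}+O(|y|^Jb^{-2J-1}).
\]
It remains to expand each $M_r(b)$ and collect the powers of $b$. $\square$

\begin{lemma}\label{gauss}
Let $c>0$, $a=1-\Phi(c)$ and $\xi,\xi'\in\mathbb R$. Let $\mathbb B$ be a Brownian bridge on $[a,1-a]$ going from $\xi\sqrt a$ to $-\xi'\sqrt a$, and put $Q=\int_a^{1-a}\mathbb B^2(u)h^{-2}(u)du$. There are real polynomials $\alpha_j,\beta_j$ of degree at most $2j$, vanishing at $0$, such that for every $J\geqslant1$, as $c\to+\infty$,
\[
\E e^{zQ}=c^{2z}\sqrt{\Gamma(1-2z)}\exp\left(\sum_{j=1}^J\frac{\alpha_j(z)+\beta_j(z)(\xi^2+\xi'^2)}{c^{2j}}+O\left(\frac{1+\xi^2+\xi'^2}{c^{2J+2}}\right)\right),
\]
uniformly in $\xi,\xi'$ and locally uniformly in $\Re z<1/2$. Here $\alpha_1(z)=-z(2z+1)$ and $\beta_1(z)=z$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{gauss}.} \textbf{Step 1.} A dot denotes $d/du$. We use the formula of Cameron--Martin and Gelfand--Yaglom \cite{CM,GY}, which reads as follows. Let $y$ and $f$ solve $\ddot y+2zy/h^2=0$ on $[a,1-a]$, where $y(a)=0$, $\dot y(a)=1$, and $f$ has the same end values as $\mathbb B$. Let $\lambda_i$ be the eigenvalues of the covariance operator of $\mathbb B/h$. Then, for real $z\leqslant0$,
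\begin{equation}\label{CM}
\E e^{zQ}=d(z)^{-1/2}e^{\mathcal S(0)-\mathcal S(z)},\qquad d(z)=\prod_i(1-2z\lambda_i)=\frac{y(1-a)}{1-2a},\qquad\mathcal S(z)=\frac12\big[f\dot f\big]_a^{1-a}.
\end{equation}
Since $\ddot h=-1/h$, every smooth $\psi$ vanishing at $a$ and $1-a$ satisfies
\[
\int_a^{1-a}\left(\dot\psi^2-\frac{\psi^2}{h^2}\right)du=\int_a^{1-a}h^2\left(\frac d{du}\frac\psi h\right)^2du\geqslant0 .
\]
Hence all $\lambda_i\leqslant1$. On $\{\Re z<1/2\}$, therefore, $\E e^{zQ}$ is holomorphic and $d$ has no zero. So \eqref{CM} extends to this half-plane.

\medskip\noindent\textbf{Step 2.} In the variable $x=\Phi^{-1}(u)$ the equation becomes $y''+xy'+2zy=0$. Its even and odd solutions are
\[
y_0(x)={}_1F_1\left(z;\tfrac12;-\tfrac{x^2}2\right),\qquad y_1(x)=x\,{}_1F_1\left(z+\tfrac12;\tfrac32;-\tfrac{x^2}2\right).
\]
Their Wronskian in the variable $u$ is $\sqrt{2\pi}$, and
$f=\frac{\sqrt a}2\big((\xi-\xi')y_0/y_0(c)-(\xi+\xi')y_1/y_1(c)\big)$. Thus
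\[
d(z)=\sqrt{\frac2\pi}\,\frac{y_0(c)y_1(c)}{1-2a},\qquad
\mathcal S(z)=\frac{M(c)}4\left((\xi-\xi')^2\frac{y_0'(c)}{y_0(c)}+(\xi+\xi')^2\frac{y_1'(c)}{y_1(c)}\right),
\]
and $\mathcal S(0)=a(\xi+\xi')^2/(2-4a)$.

The classical expansion \cite[13.2.39 and \S13.7]{DLMF}
\[
{}_1F_1(p;q;-s)\sim\frac{\Gamma(q)}{\Gamma(q-p)}s^{-p}\sum_{j\geqslant0}\frac{(p)_j(p-q+1)_j}{j!\,s^j},\qquad s\to+\infty,
\]
is locally uniform in $\Re p<q$. It can be differentiated termwise, because the derivative of ${}_1F_1(p;q;\cdot)$ is $\frac pq\,{}_1F_1(p+1;q+1;\cdot)$. For $i=0,1$ it gives
\[
y_i(c)\sim C_i\,c^{-2z}\sum_{j\geqslant0}\frac{(2z)_{2j}}{2^jj!\,c^{2j}},\qquad C_0=\frac{2^z\sqrt\pi}{\Gamma(1/2-z)},\quad C_1=\frac{2^z\sqrt{\pi/2}}{\Gamma(1-z)}.
\]
By the duplication formula, $\sqrt{2/\pi}\,C_0C_1=1/\Gamma(1-2z)$.

Let $-\sum_j\alpha_jc^{-2j}$ be the logarithm of the last series. Let $\sum_j\beta_jc^{-2j}$ be the expansion of $-M(c)y_i'(c)/(2y_i(c))$, which is the same for $i=0,1$. As $a$ is smaller than every power of $1/c$, \eqref{CM} yields the lemma. The branches of the square roots agree because they do at $z=0$. $\square$

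\subsection{Proof of Theorem \ref{main}}

As in \cite{BF}, we separate a polylogarithmic number $k$ of extreme order statistics and treat the others by strong approximation. As in \cite{dBGU}, we represent the sample by exponential variables. The extreme parts are now expanded, and the central part is integrated conditionally on them by Lemma \ref{gauss}. The resulting coefficients depend on $k$. Since $T_n$ does not, they are forced to converge as $k\to+\infty$.

Fix $J\geqslant1$ and a compact set $K\subset\{\Re z<1/2\}$ with nonempty interior. Put $A=4J+8$, and let $k$ be an integer with
\begin{equation}\label{range}
b^A\leqslant k\leqslant b^{3A}.
\end{equation}
All estimates in Steps 1 to 5 are uniform in such $k$ and in $z\in K$.

\medskip\noindent\textbf{Step 1.} We construct the sample. Let $(S_i),(S_i'),(R_i)$ be three independent sequences of partial sums of standard exponential variables, with $R_0=0$. Put $N=n-2k$ and $\Sigma=S_k+R_{N+1}+S_k'$. The variables given by
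\[
U_{(i)}=\frac{S_i}\Sigma,\quad 1-U_{(n+1-i)}=\frac{S_i'}\Sigma\quad(1\leqslant i\leqslant k),\qquad U_{(k+j)}=\frac{S_k+R_j}\Sigma\quad(0\leqslant j\leqslant N+1)
\]
are distributed as $n$ uniform order statistics. We may thus take $\F_n^{-1}(t/n)=\Phi^{-1}(U_{(\lceil t\rceil)})$.

Set $\xi=(S_k-k)/\sqrt k$ and $\lambda(t)=1+|\log t|+|\delta(t)|$. Define $\xi',\delta',\lambda'$ in the same way from $(S_i')$, and let
\[
\Lambda=\xi^2+\xi'^2+\int_0^k\left(\delta^2\lambda^{2J}+\delta'^2\lambda'^{2J}\right)dt,\qquad\mathcal A=\{\Lambda\leqslant b\}.
\]
By \eqref{gam} and the inequalities of Minkowski and H\"older,
\begin{equation}\label{Lam}
\|\Lambda\|_r=O((\log k)^{2J+1})\quad\text{for every }r\geqslant1.
\end{equation}
Since $\log k=O(\log b)$, the event $\mathcal A^c$ is negligible.

By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, there is a Brownian motion $\W$ such that $\max_{j\leqslant n}|R_j-j-\W(j)|\leqslant C\log n$ with probability $1-O(1/n)$. We take $(R,\W)$ independent of $(S,S')$. We add Gaussian tail bounds at the integers and on each unit interval. For a large constant $C$, this gives an event $\mathcal B$ of probability $1-O(1/n)$ on which, for $0\leqslant s\leqslant N$ and integers $j\geqslant0$ with $|j-s|\leqslant1$,
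\begin{gather*}
|R_j-s-\W(s)|\leqslant Cb^2,\qquad|\W(N)|\leqslant Cb\sqrt n,\\
\left|\W(s)-\tfrac sN\W(N)\right|\leqslant Cb\sqrt{1+\min(s,N-s)}.
\end{gather*}
In Steps 2 and 3 we work on $\mathcal A\cap\mathcal B$. There
\[
\Sigma=n+D+O(b^2),\qquad D=\sqrt k(\xi+\xi')+\W(N)=O(b\sqrt n).
\]

\medskip\noindent\textbf{Step 2.} We expand the extreme parts. Let $a=k/n$. The contribution of $(0,a)$ to $T_n$ is
\[
\int_0^k\left(g(\log(nS_{\lceil t\rceil}/\Sigma))-g(\log t)\right)^2dt .
\]
All arguments of $g$ are at most $\log k+O(1)$, so Lemma \ref{quant} applies. Replacing $n/\Sigma$ by $1$ changes the square root of this integral by $O(\sqrt{k/n})$.

Put $\Delta_j(t)=p_j(\log S_{\lceil t\rceil})-p_j(\log t)$, so that $\Delta_j=O(|\delta|\lambda^{j-1})$. Integrating the expansion of $g'$ gives
\[
g(\log S_{\lceil t\rceil})-g(\log t)=\sum_{j=1}^J\Delta_j(t)b^{1-2j}+O(|\delta|\lambda^Jb^{-2J-1}).
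\]
We square, integrate and use $\Lambda\leqslant b$ to obtain
\begin{equation}\label{ends}
n\int_0^a(\F_n^{-1}-\Phi^{-1})^2du=\sum_{j=1}^J\frac{V_j}{b^{2j}}+O(b^{-2J-1}),\qquad V_j=\sum_{r=1}^j\int_0^k\Delta_r\Delta_{j+1-r}\,dt.
\end{equation}
The interval $(1-a,1)$ gives the same formula with variables $V_j'$ built from $(S_i')$. Note that $V_1=\int_0^k\delta^2$, and that $|V_j|+|V_j'|\leqslant C\Lambda$ for $j\leqslant J$ on the whole probability space.

\medskip\noindent\textbf{Step 3.} We approximate the central part. For $k\leqslant t\leqslant n-k$ write $u=t/n$, $s=t-k$, $\tau=\min(t,n-t)$ and
\[
Z(t)=\sqrt k\,\xi+\W(s)-\frac sND .
\]
Given $(S,S')$, this is a Brownian bridge from $\sqrt k\,\xi$ to $-\sqrt k\,\xi'$. On $\mathcal A\cap\mathcal B$ we have $Z(t)=O(b\sqrt\tau)$. Since $|u-s/N|\leqslant k/n$,
\[
\Sigma\,(U_{(\lceil t\rceil)}-u)=\sqrt k\,\xi+\W(s)-uD+O(b^2)=Z(t)+O(b^2).
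\]
Multiplying by $n/\Sigma=1+O(b/\sqrt n)$, we get
\begin{equation}\label{unif}
n(U_{(\lceil t\rceil)}-u)=Z(t)+O(b^2)=O(b\sqrt\tau).
\end{equation}
In particular $\ell(U_{(\lceil t\rceil)})-\ell(u)=O(b/\sqrt\tau)$, and \eqref{lin} gives
\begin{equation}\label{gen}
nh(u)(\F_n^{-1}(u)-\Phi^{-1}(u))=n(U_{(\lceil t\rceil)}-u)+O(b^2).
\end{equation}
Let $\mathbb B(u)=Z(nu)/\sqrt n$ and define $Q$ as in Lemma \ref{gauss}. As $nh(u)\geqslant\tau/C$,
\[
n\int_a^{1-a}(\F_n^{-1}-\Phi^{-1})^2du=\int_k^{n-k}\frac{Z^2(t)+O(b^3\sqrt\tau)}{n^2h^2(t/n)}dt=Q+O(b^3k^{-1/2}).
\]
By \eqref{range} and \eqref{ends} we conclude that, on $\mathcal A\cap\mathcal B$,
\begin{equation}\label{approx}
T_n=\widetilde T+O(b^{-2J-1}),\qquad\widetilde T=Q+\sum_{j=1}^J\frac{V_j+V_j'}{b^{2j}}.
\end{equation}

\medskip\noindent\textbf{Step 4.} We pass to exponential moments. Conditionally on $(S,S')$, Lemma \ref{gauss} applies to $Q$ with $c=g(\log k)$. By Lemma \ref{quant},
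\begin{equation}\label{cb}
\frac cb=1+\sum_{j=1}^Jp_j(\log k)b^{-2j}+O((\log k)^{J+1}b^{-2J-2}).
\end{equation}
The event $\mathcal A$ depends only on $(S,S')$. Hence $\E(e^{t\widetilde T}1_{\mathcal A})=O(b^{2t})$, locally uniformly in real $t<1/2$.

Choose $r>1$ with $r\Re z<1/2$ on $K$, and apply H\"older's inequality with this bound and \eqref{crude}. The negligible event $(\mathcal A\cap\mathcal B)^c$ then contributes less than any power of $1/b$ to both $\E|e^{zT_n}|$ and $\E(|e^{z\widetilde T}|1_{\mathcal A})$. On $\mathcal A\cap\mathcal B$, \eqref{approx} gives $e^{zT_n}=e^{z\widetilde T}(1+O(b^{-2J-1}))$. Therefore
\begin{equation}\label{transfer}
\E e^{zT_n}=\E(e^{z\widetilde T}1_{\mathcal A})+O(b^{2\Re z-2J-1}).
\end{equation}

\medskip\noindent\textbf{Step 5.} We expand for a given $k$. Let $w$ be a formal variable and $\theta=1+\sum_{j\geqslant1}p_j(\log k)w^j$. Define random polynomials $\Theta_j(z)$ by
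\[
\sum_{j\geqslant1}\Theta_jw^j=2z\log\theta+\sum_{j\geqslant1}\Big(\big(\alpha_j(z)+\beta_j(z)(\xi^2+\xi'^2)\big)\theta^{-2j}+z(V_j+V_j')\Big)w^j .
\]
Taking expectations coefficient by coefficient, set
\begin{equation}\label{Pjk}
1+\sum_{j\geqslant1}P_{j,k}(z)w^j=\E\exp\Big(\sum_{j\geqslant1}\Theta_j(z)w^j\Big).
\end{equation}
The real polynomial $P_{j,k}$ vanishes at $0$, has degree at most $2j$, and depends only on $j$ and $k$.

For $j\leqslant J$ we have $|\Theta_j|\leqslant C\Xi$ on $K$, where $\Xi=(\log k)^{J+1}(1+\Lambda)$. Lemma \ref{gauss} and \eqref{cb} give
\[
\E(e^{z\widetilde T}\mid S,S')=b^{2z}\sqrt{\Gamma(1-2z)}\exp\Big(\sum_{j=1}^J\Theta_jb^{-2j}+O(\Xi b^{-2J-2})\Big).
\]
On $\mathcal A$ we have $\Xi b^{-2}=o(1)$. There the exponential equals its Taylor polynomial of degree $J$ in $b^{-2}$, up to $O(\Xi^{J+1}b^{-2J-2})$. By \eqref{Lam}, this error has expectation $O(b^{-2J-1})$. By \eqref{Lam} and the Cauchy--Schwarz inequality, removing $1_{\mathcal A}$ from the expectation of the Taylor polynomial costs less than any power of $1/b$. So \eqref{transfer} becomes
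\begin{equation}\label{withk}
\frac{\E e^{zT_n}}{b^{2z}\sqrt{\Gamma(1-2z)}}=1+\sum_{j=1}^J\frac{P_{j,k}(z)}{b^{2j}}+O(b^{-2J-1}),
\end{equation}
uniformly over all pairs $(n,k)$ satisfying \eqref{range}, for $n$ large.

\medskip\noindent\textbf{Step 6.} We remove the dependence on $k$. Let $k$ be large, $k\leqslant k'\leqslant2k$ and $\sigma=k^{1/(2A)}$. Since $b_n\to+\infty$ and $b_{n+1}-b_n\to0$, there are sample sizes $n_1,\dots,n_J$ with $|b_{n_i}-i\sigma|\leqslant1$. All the pairs $(n_i,k)$ and $(n_i,k')$ satisfy \eqref{range}. The left side of \eqref{withk} does not involve $k$, so subtraction gives
\[
\sum_{j=1}^J\left(\frac\sigma{b_{n_i}}\right)^{2j}\frac{P_{j,k'}(z)-P_{j,k}(z)}{\sigma^{2j}}=O(\sigma^{-2J-1}),\qquad i=1,\dots,J.
\]
The matrix of this system tends to the invertible Vandermonde matrix $(i^{-2j})_{i,j\leqslant J}$. Hence
\[
\sup_K|P_{j,k'}-P_{j,k}|\leqslant Ck^{(2j-2J-1)/(2A)},\qquad j\leqslant J.
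\]
The exponent is negative. Summing over dyadic blocks thus extends the bound to all $k'\geqslant k$, with a larger constant. So $P_{j,k}$ converges at this rate to a real polynomial $P_j$, which vanishes at $0$, has degree at most $2j$, and depends on neither $J$ nor $K$.

Now take $k=\lceil b^{2A}\rceil$ in \eqref{withk}. Then $(P_{j,k}-P_j)b^{-2j}=O(b^{-2J-1})$, and the expansion holds with error $O(b^{-2J-1})$. Using it at order $J+1$ improves the error to $O(b^{-2J-2})$.

\medskip\noindent\textbf{Step 7.} Since $\E\xi^2=1$, Lemma \ref{expo} gives
\[
P_{1,k}(z)=-2z\log k-z(2z+1)+2z+2z\E V_1\to(3+2\log(2\pi))z-2z^2 .
\]
Finally, let $\bar X_n$ be the sample mean. By Jensen's inequality $T_n\geqslant n\bar X_n^2$, and the latter is a $\chi^2_1$ variable. Hence $\E e^{T_n/2}=+\infty$. $\square$

\medskip\noindent\textbf{Proof of Corollary \ref{mean}.} The remainder in Theorem \ref{main} is holomorphic. By Cauchy's estimates the expansion can be differentiated at $z=0$. This gives the mean and the variance, and \eqref{explicit} follows from \eqref{bn}. It also gives $\E(T_n-m_n)^j=\mu_j+O(\log\log n/\log n)$ for each $j$. Now
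\[
\Big|\sqrt{1+x}-\sum_{j=0}^J\binom{1/2}jx^j\Big|\leqslant C_J|x|^{J+1}\quad\text{for all }x\geqslant-1 .
\]
Take $x=(T_n-m_n)/m_n$ and integrate. The first moments are $\mu_1=0$, $\mu_2=\pi^2/3$ and $\mu_3=8\zeta(3)$. $\square$

\subsection{Proof of Theorem \ref{as}}

Write $L_n=\log\log n$ and fix $0<\varepsilon<1/2$. By Theorem \ref{main}, $\E e^{tT_n}=O((\log n)^t)$ for every real $t<1/2$.

\medskip\noindent\textbf{Step 1.} The map $F\mapsto W_2^2(F,\Phi)$ is convex, and $\F_{n+1}$ is the average of the $n+1$ empirical $c.d.f.$'s obtained by deleting one observation. Hence $W_2^2(\F_n,\Phi)$ is a reverse submartingale. For $0<t<1/2$, Doob's inequality gives
\[
\PP\Big(\sup_{m\geqslant n}nW_2^2(\F_m,\Phi)>(3+\varepsilon)L_n\Big)\leqslant e^{-t(3+\varepsilon)L_n}\E e^{tT_n}=O((\log n)^{-t(2+\varepsilon)}).
\]
For $t$ close to $1/2$ this is summable along $n=\lfloor(1+\varepsilon)^j\rfloor$. Letting $\varepsilon\to0$, we get $\limsup T_n/L_n\leqslant3$ almost surely.

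\medskip\noindent\textbf{Step 2.} We have $T_n=n\bar X_n^2+T_n^\circ$, where $T_n^\circ=n\int_0^1(\F_n^{-1}-\bar X_n-\Phi^{-1})^2du$ is independent of $\bar X_n$. So $\E e^{-sT_n^\circ}=\sqrt{1+2s}\,\E e^{-sT_n}=O((\log n)^{-s})$ for every $s>0$. Markov's inequality with $s=2/\varepsilon$ gives
\begin{equation}\label{lower}
\PP(T_n\leqslant(1-\varepsilon)L_n)\leqslant\PP(T_n^\circ\leqslant(1-\varepsilon)L_n)=O((\log n)^{-2}).
\end{equation}
Along $n=2^j$ we thus have $\liminf T_n^\circ/L_n\geqslant1$ almost surely. The classical law of the iterated logarithm holds along this subsequence, that is, $\limsup n\bar X_n^2/L_n=2$. Therefore $\limsup T_n/L_n\geqslant3$.

\medskip\noindent\textbf{Step 3.} Since $T_n/L_n\to1$ in probability, the lower limit is at most $1$. For the converse, choose $\eta>0$ with $\sqrt{1-2\varepsilon}+4\sqrt\eta\leqslant\sqrt{1-\varepsilon}$, and put $n'=\lfloor(1+\eta)n\rfloor$. For $n\leqslant m\leqslant n'$ let
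\[
F_m^*(x)=\frac m{n'}\Phi(x)+\frac1{n'}\sum_{m<i\leqslant n'}1_{\{X_i\leqslant x\}},\qquad T_m^*=n'W_2^2(F_m^*,\Phi).
\]
Convexity gives $n'W_2^2(\F_{n'},F_m^*)\leqslant T_m$. Hence $\sqrt{T_{n'}}\leqslant\sqrt{T_m}+\sqrt{T_m^*}$, and $T_m^*$ is independent of $X_1,\dots,X_m$.

On the line, Peyre's inequality $W_2(\mu,\nu)\leqslant2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ \cite{Pey} gives
\[
T_m^*\leqslant4n'\int_{\mathbb R}\frac{(F_m^*-\Phi)^2}\varphi\,dx .
\]
The part $|x|\leqslant2b$ of the right side has mean at most $4\eta\int_{-2b}^{2b}\Phi(1-\Phi)/\varphi=4\eta L_n+O(1)$. With probability tending to $1$, $|X_i|\leqslant2b$ for all $i\leqslant n'$. In that case the other part is at most $8n'\int_{2b}^\infty(1-\Phi)^2/\varphi=o(1)$. So $\PP(T_m^*\leqslant16\eta L_n)\geqslant1/2$ for $n$ large, uniformly in $m$.

Decomposing according to the first $m$ with $T_m\leqslant(1-2\varepsilon)L_n$, we obtain
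\[
\PP\Big(\min_{n\leqslant m\leqslant n'}T_m\leqslant(1-2\varepsilon)L_n\Big)\leqslant2\PP(T_{n'}\leqslant(1-\varepsilon)L_{n'}).
\]
By \eqref{lower} this is summable over consecutive blocks $[n,n']$. The Borel--Cantelli lemma completes the proof. $\square$

\subsection{Proof of Theorem \ref{lc}}

All constants in this proof are absolute. By symmetry it is enough to compare the contributions of $(0,1/2)$ to $n\E W_2^2(\F_n,F)$ and to $I_n(F)$. The function $\omega(u)=u/h_F(u)$ is nondecreasing. Put $\Omega=\int_{1/n}^{1/2}\omega^2(u)\,du/u$, so that $\Omega\leqslant2I_n(F)$.

Let $1/n\leqslant u\leqslant1/2$ and $i=\lceil nu\rceil$. Then $\F_n^{-1}(u)=F^{-1}(U)$, where $U$ has the Beta$(i,n+1-i)$ law. The moments of this law give
\[
\|U-u\|_2=\sqrt{u(1-u)/n}+O(1/n),\qquad\|U-u\|_4=O(\sqrt{u/n}).
\]
Also $\ell(U)$ is distributed as $\log S_i-\log S'_{n+1-i}$, so $\|\ell(U)-\ell(u)\|_4=O((nu)^{-1/2})$ by \eqref{gam}. The right side of \eqref{lin} at $v=U$ thus has $L^2$ norm $O(1/n)$. It follows that
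\begin{equation}\label{point}
n\,\E\left(\F_n^{-1}(u)-F^{-1}(u)\right)^2=\frac{u(1-u)}{h_F^2(u)}+O\left(\frac{\omega^2(u)}{u\sqrt{nu}}\right).
\end{equation}
For $u<1/n$ we have $\F_n^{-1}(u)=\F_n^{-1}(1/n)$ and $|F^{-1}(u)-F^{-1}(1/n)|\leqslant\omega(1/n)|\log(nu)|$. By \eqref{point} at $u=1/n$, the interval $(0,1/n)$ contributes $O(\omega^2(1/n))$.

Since $\omega^2$ is nondecreasing and $(nu)^{-1/2}$ is decreasing, Chebyshev's integral inequality for the measure $du/u$ gives
\[
\omega^2(1/n)+\int_{1/n}^{1/2}\frac{\omega^2(u)}{\sqrt{nu}}\frac{du}u\leqslant\frac\Omega{\log(n/2)}\left(1+\int_{1/n}^{1/2}\frac{du}{u\sqrt{nu}}\right)\leqslant\frac{6I_n(F)}{\log(n/2)}.
\]
This proves the bound. For the exponential law $h_F(u)=1-u$ and $I_n(F)=\log n-1+o(1)$, so the last claim follows from Lemma \ref{expo}. $\square$

\subsection{Proof of Theorem \ref{two}}

We keep the notation of the proof of Theorem \ref{main}, with $J=1$ and $k=\lceil b^{12}\rceil$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([a,1-a])$. Put
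\[
\eta_i(u)=\frac{1_{\{\Phi(Y_i)\leqslant u\}}-1_{\{\Phi(X_i)\leqslant u\}}}{h(u)},\qquad e_n=\frac1{\sqrt n}\sum_{i=1}^n\eta_i .
\]

\noindent\textbf{Step 1.} We linearize by Bahadur's argument \cite{Bah}. Outside a negligible event, the two extreme intervals contribute $O(1/b)$ to $T_n$ by \eqref{ends}, the left side of \eqref{unif} is $O(b\sqrt\tau)$, and \eqref{gen} holds. These statements involve only the law of one sample, so they hold for both samples.

Let $\nu(u)$ be the number of $i\leqslant n$ with $\Phi(X_i)\leqslant u$. Apply Bernstein's inequality to all intervals with ends in $\mathbb Z/n$, and use monotonicity. With probability $1-O(1/n)$,
\[
|\nu(v)-\nu(u)-n(v-u)|\leqslant C\big(b\sqrt{n|v-u|}+b^2\big)\quad\text{for all }u,v\in[0,1].
\]
Take $v=U_{(\lceil nu\rceil)}$, for which $\nu(v)=nu+O(1)$. Then \eqref{gen} becomes
\[
nh(u)(\F_n^{-1}(u)-\Phi^{-1}(u))=nu-\nu(u)+O(b^2\tau^{1/4}),\qquad a\leqslant u\leqslant1-a.
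\]
The same holds for $\G_n$. Hence $\|\sqrt n(\F_n^{-1}-\G_n^{-1})-e_n\|^2=O(b^4k^{-1/2})=O(b^{-2})$. Outside a negligible event we therefore have
\begin{equation}\label{twolin}
nW_2^2(\F_n,\G_n)=\|e_n\|^2+O\big((1+\|e_n\|)/b\big).
\end{equation}

\medskip\noindent\textbf{Step 2.} Let $H_j$ be the Hermite polynomials, orthonormal in $L^2(\varphi)$. Mehler's formula gives
\[
\PP(X_1\leqslant x,Y_1\leqslant x)=\Phi^2(x)+\varphi^2(x)\sum_{j\geqslant1}\frac{\rho^j}jH_{j-1}^2(x).
\]
Since $c/b\to1$ and $I_n(\Phi)=m_n+o(1)$, it follows that
\[
\E\|e_n\|^2=\E\|\eta_1\|^2=2\int_{-c}^c\frac{\Phi(1-\Phi)}\varphi\,dx-2\sum_{j\geqslant1}\frac{\rho^j}j\int_{-c}^cH_{j-1}^2\varphi\,dx=2m_n+2\log(1-\rho)+o(1).
\]

\medskip\noindent\textbf{Step 3.} Write
\[
\|e_n\|^2=\frac1n\sum_i\|\eta_i\|^2+\frac1n\sum_{i\ne j}\langle\eta_i,\eta_j\rangle .
\]
As $\|\eta_1\|^2\leqslant\int_a^{1-a}h^{-2}=O(n/k)$, the first term has variance $O(m_n/k)=o(1)$.

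The second term is a degenerate $U$-statistic. For $f\in L^2(\varphi)$ define $\mathcal Rf=\int_{Y_1}^{X_1}f(x)dx$, viewed in $L^2$ of the law of $(X_1,Y_1)$. The variables $\mathcal RH_{j-1}=(H_j(X_1)-H_j(Y_1))/\sqrt j$ are centred and orthogonal, with variances $\kappa_j=2(1-\rho^j)/j$. Moreover $\langle\eta_1,\eta_2\rangle$ is the kernel of $\mathcal R\Pi_c\mathcal R^*$, where $\Pi_c$ is multiplication by $1_{[-c,c]}$.

Since $\sum\kappa_j^2<+\infty$ and $\Pi_c$ tends strongly to the identity, $\mathcal R\Pi_c\mathcal R^*\to\mathcal R\mathcal R^*$ in Hilbert--Schmidt norm. The variance of a degenerate statistic of this form is at most twice the squared norm of its kernel. We may thus replace the kernel by its limit, with an error tending to $0$ in $L^2$. For a fixed square integrable degenerate kernel with eigenvalues $\kappa_j$, the statistic converges in distribution to $\sum_j\kappa_j(\mathcal N_j^2-1)$, see \cite[\S5.5.2]{Ser}. Hence $\|e_n\|^2-\E\|e_n\|^2$ has this limit and is bounded in $L^2$.

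\medskip\noindent\textbf{Step 4.} The second moment of $\|e_n\|^2$ is $O(m_n^2)$ by Step 3. So is that of $nW_2^2(\F_n,\G_n)$, by the triangle inequality and Corollary \ref{mean}. Together with \eqref{twolin} and the Cauchy--Schwarz inequality on the negligible event, this shows that the difference of the two variables tends to $0$ in $L^1$. Both claims now follow from Steps 2 and 3. $\square$

\begin{thebibliography}{99}

\bibitem{Bah} R. R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37 (1966), 577--580.

\bibitem{BF} P. Berthet and J. C. Fort. Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. \emph{Electron. J. Probab.} 25 (2020), 1--16. arXiv:2001.09817.

\bibitem{BvZ} P. J. Bickel and W. R. van Zwet. Asymptotic expansions for the power of distribution free tests in the two-sample problem. \emph{Ann. Statist.} 6 (1978), 937--1004.

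\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261 (2019), no. 1259.

\bibitem{CP} E. Caglioti and F. Pieroni. Random matching in 2D with exponent 2 for Gaussian densities. arXiv:2302.02602.

\bibitem{CM} R. H. Cameron and W. T. Martin. Evaluation of various Wiener integrals by use of certain Sturm--Liouville differential equations. \emph{Bull. Amer. Math. Soc.} 51 (1945), 73--90.

\bibitem{CDS} S. Caracciolo, M. D'Achille and G. Sicuro. Anomalous scaling of the optimal cost in the one-dimensional random assignment problem. arXiv:1803.04723.

\bibitem{dBCMR} E. del Barrio, J. A. Cuesta-Albertos, C. Matr\'an and J. M. Rodr\'iguez-Rodr\'iguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Ann. Statist.} 27 (1999), 1230--1239.

\bibitem{dBGU} E. del Barrio, E. Gin\'e and F. Utzet. Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. \emph{Bernoulli} 11 (2005), 131--189.

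\bibitem{dWV} T. de Wet and J. H. Venter. Asymptotic distributions of certain test criteria of normality. \emph{South African Statist. J.} 6 (1972), 135--149.

\bibitem{GY} I. M. Gelfand and A. M. Yaglom. Integration in functional spaces and its applications in quantum physics. \emph{J. Math. Phys.} 1 (1960), 48--69.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete} 34 (1976), 33--58.

\bibitem{DLMF} F. W. J. Olver et al. (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018), 1489--1501.

\bibitem{Ser} R. J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

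\end{thebibliography}

\end{document}
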